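\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand*{\QEDB}{\null\nobreak\hfill\ensuremath{\blacksquare}}

\begin{document}

\title{Fairness for Drivers with Monotone Profits: \\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fairness for Drivers: A Short Proof}
\authorrunning{}
\institute{}

\maketitle

\begin{abstract}
Aleksandrov gave two algorithms for assigning requests to drivers who have monotone profits and whose vehicles can each serve only a given set of requests. One returns a feasible complete FEQ1 assignment, and the other returns a feasible complete FEF1 assignment. We prove both results by the same short argument. The earlier proofs check that fairness survives each operation of the algorithm. We inspect a single step: the first one after which the requests under comparison lie in one bundle. With oracle access to the profits, we also recover the polynomial running time for FEQ1 and the pseudo-polynomial running time for FEF1.
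\end{abstract}

\section{Introduction}\label{sec:intro}

In vehicle routing \cite{dantzig1959}, the requests of customers must be divided among the vehicles of a fleet. This division decides what each driver earns. Aleksandrov \cite{aleksandrov2022} asked whether it can be made fair when some vehicles cannot serve some requests. He showed that the usual notions of equitability and envy-freeness up to one request (EQ1 and EF1) may then be unattainable. His main result is that, for monotone profits, each becomes attainable once drivers disregard the requests that they cannot serve. The resulting notions are called FEQ1 and FEF1.

FEF1 is the harder of the two. Without feasibilities, one can give each request to an unenvied driver and exchange bundles along envy cycles \cite{lipton2004}. With feasibilities, an exchange may break a bundle apart, as Example~\ref{exp:one} shows.

\begin{example}\label{exp:one}
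{\bf (Returned requests)} Let vehicle $v_1$ be feasible for $r_1,r_2,r_3$, with additive profits $1,1,3$. Let vehicle $v_2$ be feasible only for $r_2,r_3$, with additive profits $2,1$. Give $r_1$ and $r_2$ to $v_1$, and then $r_3$ to $v_2$. The drivers now envy each other, so they swap bundles. As $v_2$ cannot serve $r_1$, this request is taken back and given to $v_1$ a second time. The outcome is $(\{r_1,r_3\},\{r_2\})$. Thus, the bundle $\{r_1,r_2\}$ has been split. Moreover, the request that entered $\{r_1,r_3\}$ last is one that driver $2$ disregards. \QEDB
\end{example}

We show that a proof of fairness does not need to follow these changes. It is enough to know that exchanging bundles and taking requests back never bring requests together.

\section{Profits and feasibilities}\label{sec:pf}

We use the model of \cite{aleksandrov2022}. There are vehicles $v_1,\ldots,v_n$ and a set $R$ of $m$ requests. Driver $i$ operates $v_i$ and has a profit function $p_i:2^R\rightarrow\mathbb{R}_{\geq 0}$ with $p_i(\emptyset)=0$. This function is {\em monotone}: $p_i(S)\leq p_i(T)$ whenever $S\subseteq T$. Algorithms read its values from an oracle.

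We write $F_i\subseteq R$ for the set of requests for which $v_i$ is feasible. These sets are arbitrary. Driver $i$ {\em can serve} $r$ if $r\in F_i$. The {\em feasible profit} of driver $i$ for $S\subseteq R$ is $q_i(S)=p_i(S\cap F_i)$. The function $q_i$ is monotone too.

\section{Contributions}\label{sec:cont}

An {\em assignment} $(R_1,\ldots,R_n)$ consists of pairwise disjoint subsets of $R$, called {\em bundles}. It is {\em feasible} if $R_i\subseteq F_i$ for all $i$, and {\em complete} if $\bigcup_i R_i=\bigcup_i F_i$. Its {\em pool} is $\bigcup_i F_i\setminus\bigcup_i R_i$. Thus, a feasible assignment is complete exactly when its pool is empty.

We give self-contained proofs of Theorems 4 and 5 of \cite{aleksandrov2022}, for the same algorithms and for all monotone profits: Theorems~\ref{thm:feqone} and~\ref{thm:fefone}. In \cite{aleksandrov2022}, FEQ1 is obtained by an induction with three cases. FEF1 is obtained by three separate preservation arguments, for adding a request, exchanging bundles, and returning requests. We replace all of these with one observation. If a non-empty set $S$ lies in a bundle, then there was a first time at which it lay in a bundle, and at that time a member of $S$ was being added. When driver $i$ can serve all of $S$, the rule for that one addition gives the inequality that driver $i$ needs. No fairness invariant is maintained, and there are no cases.

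\section{Some related work}\label{sec:rel}

The closest work besides \cite{aleksandrov2022} is by Deligkas et al.\ \cite{deligkas2025}. They proved that EF1 {\em orientations} exist for monotone valuations. This is the FEF1 result when $F_i$ is the set of requests that can affect the profit of driver $i$. Their algorithm is nearly that of \cite{aleksandrov2022}, and their proof is the simplest earlier one that we know. It maintains EF1 for every pair of agents, and re-establishes it after each addition and after each exchange with returns. Our proof needs neither verification. Our termination count, on the other hand, rests on the same fact as in \cite{aleksandrov2022,deligkas2025}: exchanges strictly raise profits.

Envy cycles are due to Lipton et al.\ \cite{lipton2004}. It is standard to analyse their algorithm by looking back to the last good added to a bundle; see, e.g., \cite{amanatidis2026,dupre2026}. There, bundles never shrink and every agent may receive every good. Our argument adapts this idea to runs like the one in Example~\ref{exp:one}, by following a fixed set of requests instead of a bundle. Finally, letting a worst-off agent choose next is a known route to equitability \cite{gourves2014,freeman2019}.

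\section{Feasible complete FEQ1/FEF1 assignments}\label{sec:main}

We first recall the two notions from \cite{aleksandrov2022}. Given an assignment, let $F_{ik}=F_i\cap R_k$ be the part of the bundle of driver $k$ that driver $i$ can serve.

\begin{definition}
An assignment is {\em FEQ1} if every non-empty $F_{ik}$ contains a request $r$ with $p_k(F_{ik}\setminus\{r\})\leq p_i(F_{ii})$.
\end{definition}

\begin{definition}
An assignment is {\em FEF1} if every non-empty $F_{ik}$ contains a request $r$ with $p_i(F_{ik}\setminus\{r\})\leq p_i(F_{ii})$.
\end{definition}

The two algorithms below are those of \cite{aleksandrov2022}, written in our notation. Any choice that they leave open may be made arbitrarily.

\subsection{FEQ1}

Algorithm~\ref{alg:feqone} lets a worst-off active driver take a request. A driver who can serve nothing in the pool becomes inactive.

\begin{algorithm}[h]
\caption{{\sc Feasible-Min-Max} \cite{aleksandrov2022}.}\label{alg:feqone}
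\begin{algorithmic}[1]
\State start with all bundles empty and all drivers active
\While{the pool $P$ is non-empty}
\State choose an active driver $k$ with least $p_k(R_k)$
\If{$P\cap F_k\neq\emptyset$}
\State add to $R_k$ a request $r\in P\cap F_k$ with greatest $p_k(R_k\cup\{r\})$
\Else
\State make driver $k$ inactive
\EndIf
\EndWhile
\State \Return $(R_1,\ldots,R_n)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:feqone}
For all feasibilities and all monotone profits, Algorithm~\ref{alg:feqone} returns a feasible complete FEQ1 assignment after at most $m+n$ rounds.
\end{theorem}

\begin{proof}
The pool never grows, so every driver who can serve a request in the pool is still active. In particular, the choice in line 3 is possible. Each round assigns a request or deactivates a driver, so there are at most $m+n$ rounds. The output is feasible by line 5, and complete because its pool is empty.

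Let $S=F_{ik}\neq\emptyset$ in the output. Consider the first round after which the bundle of driver $k$ contains $S$. In this round, some $r\in S$ is added to their bundle $B\supseteq S\setminus\{r\}$. Let $A$ be the bundle of driver $i$ just before the addition. As $r\in F_i$, driver $i$ is then active, so $p_k(B)\leq p_i(A)$ by line 3. By monotonicity,
\[
p_k(S\setminus\{r\})\leq p_k(B)\leq p_i(A)\leq p_i(R_i)=p_i(F_{ii}).
\]
Hence, the output is FEQ1. \QEDB
\end{proof}

A round makes $O(m+n)$ oracle calls, and the running time is polynomial.

\subsection{FEF1}

We say that driver $i$ {\em envies} driver $k$ if $q_i(R_i)<q_i(R_k)$. These pairs $(i,k)$ are the edges of the {\em feasible envy graph}. Algorithm~\ref{alg:fefone} changes the assignment by three kinds of steps.

\begin{center}
\fbox{
\begin{minipage}{0.93\columnwidth}
{\bf Addition}: Take a request $r$ from the pool. Among the drivers who can serve $r$, give it to one whom none of them envies.

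\medskip
{\bf Rotation}: Take a cycle of the feasible envy graph. Give each driver on it the bundle of their successor.

\medskip
{\bf Return}: Replace each $R_i$ by $R_i\cap F_i$. The removed requests rejoin the pool.
\end{minipage}
}
\end{center}

\begin{algorithm}[h]
\caption{{\sc Feasible-Envy-Graph} \cite{aleksandrov2022}.}\label{alg:fefone}
\begin{algorithmic}[1]
\State start with all bundles empty
\While{the pool is non-empty}
\State make an addition
\State make rotations until the feasible envy graph is acyclic
\State make a return
\EndWhile
\State \Return $(R_1,\ldots,R_n)$
\end{algorithmic}
\end{algorithm}

Let $U$ be the greatest value of $\sum_i q_i(R_i)$ over all assignments. Let $u$ be the least positive difference between two values of the same function $q_i$, with $u=1$ if there is no such difference.

\begin{theorem}\label{thm:fefone}
For all feasibilities and all monotone profits, Algorithm~\ref{alg:fefone} returns a feasible complete FEF1 assignment after at most $U/u$ rotations and $m(1+U/u)$ rounds.
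\end{theorem}

\begin{proof}
No step lowers any $q_i(R_i)$. Indeed, an addition only enlarges a bundle, a rotation strictly raises this value for the drivers involved, and a return does not change it.

{\em Fairness}: Let $S=F_{ik}\neq\emptyset$ in any assignment $(R_1,\ldots,R_n)$ that the algorithm reaches. Consider the first step after which {\em some} bundle contains $S$. Rotations only permute bundles and returns only shrink them, so this step adds some $r\in S$ to a bundle $B\supseteq S\setminus\{r\}$. Let $A$ be the bundle of driver $i$ just before the addition. As $r\in F_i$, driver $i$ does not then envy the holder of $B$. Therefore,
\[
p_i(S\setminus\{r\})\leq q_i(B)\leq q_i(A)\leq q_i(R_i)=p_i(F_{ii}),
\]
where the first inequality uses $S\setminus\{r\}\subseteq B\cap F_i$. Hence, the assignment is FEF1.

{\em Termination}: A return shrinks bundles and keeps every $q_i(R_i)$, so it creates no envy. Thus, each round starts with an acyclic graph. Its subgraph on the drivers who can serve a given pool request has a source, so the addition is possible. Each rotation raises $\sum_i q_i(R_i)$ by at least $u$, so there are at most $U/u$ rotations. A request can rejoin the pool only in a round with a rotation, so it is added at most $1+U/u$ times. This bounds the number of rounds. The output is feasible because each round ends with a return, and complete because its pool is empty. \QEDB
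\end{proof}

Each step, and each search for a cycle, takes polynomial time and $O(n^2)$ oracle calls. We thus recover the pseudo-polynomial bound of $O(mU/u)$ rounds from \cite{aleksandrov2022}. The quantity $u$ used there also ranges over differences between two drivers, so it is at most ours. If each $q_i$ takes at most $\rho$ values, then each driver joins at most $\rho-1$ rotations. The same count then gives $O(mn^3\rho)$ oracle calls, which is the order of the time bound in \cite{deligkas2025}.

The fairness argument does not use the order in which the steps are made. It therefore applies unchanged to the algorithm of \cite{deligkas2025}, which makes a return after every rotation.

\section{Future directions}\label{sec:fut}

Every sequence of additions, rotations, and returns that starts from empty bundles yields an FEF1 assignment. The steps can therefore be scheduled for speed alone. We do not know whether, for all monotone profits, some schedule reaches a feasible complete assignment in polynomial time. Our proofs also rely on monotonicity, and do not address requests that lower a driver's profit.

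\begin{thebibliography}{8}

\bibitem{aleksandrov2022}
Aleksandrov, M.D.: Fair division meets vehicle routing: Fairness for drivers with monotone profits. arXiv:2208.07094 (2022)

\bibitem{amanatidis2026}
Amanatidis, G., Korfiati, A., Matiatos, S., Voudouris, A.A.: The more you get, the less it counts: Improved EFkX with EF1 via penalized Nash welfare. arXiv:2612.02868 (2026)

\bibitem{dantzig1959}
Dantzig, G.B., Ramser, J.H.: The truck dispatching problem. Management Science \textbf{6}(1), 80--91 (1959)

\bibitem{deligkas2025}
Deligkas, A., Eiben, E., Goldsmith, T.L., Korchemna, V.: EF1 and EFX orientations. In: Proceedings of IJCAI 2025, pp. 56--63 (2025). Also arXiv:2409.13616

\bibitem{dupre2026}
Dupr\'e la Tour, M., Igarashi, A.: Computing EF1 allocations with few value queries. arXiv:2611.22376 (2026)

\bibitem{freeman2019}
Freeman, R., Sikdar, S., Vaish, R., Xia, L.: Equitable allocations of indivisible goods. In: Proceedings of IJCAI 2019 (2019). Also arXiv:1905.10656

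\bibitem{gourves2014}
Gourv\`es, L., Monnot, J., Tlilane, L.: Near fairness in matroids. In: Proceedings of ECAI 2014 (2014)

\bibitem{lipton2004}
Lipton, R.J., Markakis, E., Mossel, E., Saberi, A.: On approximately fair allocations of indivisible goods. In: Proceedings of the 5th ACM Conference on Electronic Commerce, pp. 125--131 (2004)

\end{thebibliography}

\end{document}
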